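# The computational limit of sparse and low-rank Hawkes estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Hawkes network with $d$ nodes, observed on $[0,T]$, whose interaction matrix has rank at most $r$ and at most $m$ nonzero entries in each row and column. Let $p=\min(m,\sqrt T)$. A squared prediction error of order $(d+\min(rp^2,dp,rd))/T$, up to logarithms, is attainable in polynomial time by using either the sparsity or the rank, but never both. We prove that no polynomial-time estimator improves on this rate by any power of $d$. This holds under the planted clique hypothesis whenever $T\le d$, and under its bipartite version whenever $\min(r,p)\le\sqrt d$. The obstruction is computational: an exhaustive search attains $(d+\min(rm,\sqrt{rdT}))/T$, which can be smaller by a factor $\sqrt d$. The proof relies on a new reduction that turns a planted biclique into a path of a well-specified Hawkes process, with vanishing error in total variation.

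## 1. Introduction

Multivariate Hawkes processes (Hawkes, 1971) are a standard tool for inferring who influences whom from the times at which the nodes of a network act. The interaction matrix $A$ has $d^2$ entries, so some structure must be assumed. In a network made of communities, $A$ is both sparse and of low rank. Zhou et al. (2013) proposed to exploit this by penalizing the $\ell_1$ and trace norms together, and Bacry, Bompaire, Gaïffas and Muzy (2020, Section 5) proved an oracle inequality for the corresponding least-squares estimator. Its remainder adds a term proportional to the number $\|A\|_0$ of nonzero entries to a term proportional to the rank. It leaves open whether the two structures together can give more than the better of the two alone.

Each structure has been studied separately. Hansen et al. (2015) analyze the Lasso. Mark et al. (2019) obtain the rate $rd/T$, up to logarithms, for trace-norm penalization in a discrete-time model. Mossel and Sridhar (2026) and Linkerhägner et al. (2026) recover networks of bounded degree, and the latter prove that an observation time of order $\log d$ is necessary. The lower bounds that we know for Hawkes networks are information-theoretic, and do not involve running time.

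More is known for independent observations. With Gaussian measurements, Oymak et al. (2015) show that combining norms does no better, in order, than using the best of them. Reductions from planted clique give limits that apply to all efficient algorithms, for instance in sparse principal component analysis and submatrix detection (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018; Brennan and Bresler, 2019). They have been extended to several non-Gaussian models (Brennan and Bresler, 2020; Lou et al., 2025). These reductions do not produce a Hawkes process, which is a single path with feedback: every event in a community must excite its other members, although the reduction does not know who they are.

In this paper, we construct such a reduction, see Theorem 2 in Section 3. We start from the recent observation that a stationary Hawkes process with exponential kernel is a Cox process directed by a continuous-state branching process (arXiv:2612.26908, Proposition 2.1). We split the directing intensity into independent pieces, attach one piece to each row of a biclique instance, and let the unknown biclique select the pieces that are added up. This determines, up to a factor $d^{o(1)}$, the best rate attainable in polynomial time unless $r$, $m$ and $\sqrt T$ all exceed $\sqrt d$, see Theorem 4 in Section 5. To our knowledge, it is the first computational lower bound for the estimation of a Hawkes network. We also show, in Theorem 3 of Section 4, that the two structures do combine when running time is unlimited.

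## 2. The multivariate Hawkes model and the planted clique hypotheses

We observe on $[0,T]$ a counting process $N=(N_1,\dots,N_d)^\top$, with no events before time $0$ and with intensity
$$
\lambda_\theta(t)=\mu+AH(t),\qquad H_j(t)=\int_{(0,t)}e^{-(t-s)}\,dN_j(s),\qquad \theta=(\mu,A).
$$
This is the model of Bacry et al. (2020) with a single exponential kernel. We use their loss $\|\lambda_{\hat\theta}-\lambda_\theta\|_T^2$, where $\|f\|_T^2=\frac1T\int_0^T\|f(t)\|_2^2\,dt$.

For $1\le r,m\le d$, let $\Theta(r,m)$ be the set of parameters such that:

- $\mu\in[1/2,1]^d$;
- $A$ is nonnegative, with all row and column sums at most $1/2$;
- $A$ has rank at most $r$, and at most $m$ nonzero entries in each row and each column.

Such a matrix satisfies $\|A\|_{\rm op}\le1/2$ and $\|A\|_F^2\le r/4$. Its column space is spanned by at most $r$ of its columns, so it has at most $rm$ nonzero rows. Hence $\|A\|_0\le\min(rm^2,dm)$.

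We let $d\to\infty$. The integers $r,m,T$ are efficiently computable functions of $d$, with $1\le T\le d^{C_0}$ for a fixed $C_0$. An estimator $\hat\theta\in\mathbb R^d\times\mathbb R^{d\times d}$ *attains the rate* $\varepsilon_d$ if
$$
\sup_{\theta\in\Theta(r,m)}\mathbb P_\theta\big[\|\lambda_{\hat\theta}-\lambda_\theta\|_T^2>\varepsilon_d\big]\to0 .
$$
It may know $r$ and $m$, and it need not be sparse, of low rank, or nonnegative. It runs in polynomial time if its number of steps is polynomial in $d$ and in the number of events. As is customary for reductions between continuous models, algorithms may compute with real numbers and draw uniform and Gaussian variables at unit cost.

A binary matrix has a *biclique planted on* $R\times S$ if its entries in $R\times S$ equal one and the others are independent fair bits. A test *distinguishes* two sequences of laws if both of its error probabilities tend to zero. The following hypotheses are made for every fixed $\delta>0$ and along every sequence of sizes tending to infinity.

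**Hypothesis PC.** No randomized polynomial-time test distinguishes the random graph $G(n,1/2)$ from the same graph with a uniformly placed clique of size $k\le n^{1/2-\delta}$.

**Hypothesis BPC.** Let $n_1,n_2$ be polynomially related and $k_i\le n_i^{1/2-\delta}$. No randomized polynomial-time test distinguishes an $n_1\times n_2$ matrix of fair bits from one with a uniformly placed $k_1\times k_2$ biclique.

Both are standard unproved conjectures, usually stated in a stronger form, see Brennan and Bresler (2020, Section 2). They are used only in Theorem 4.

## 3. A reduction from planted bicliques to Hawkes processes

### 3.1 Notations

We write $\mathbf 1_S$ for the indicator vector of $S$, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The positive constants $c,C$ may change from line to line and depend at most on $C_0$. A *community* of size $q$ and strength $\rho$ on a set $S$ of $q$ nodes is given by the parameter $\theta_{S,\rho}$ with
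$$
A=\frac\rho q\,\mathbf 1_S\mathbf 1_S^\top,\qquad \mu=\mathbf 1-\rho\,\mathbf 1_S .
$$
Nodes outside $S$ are Poisson processes, and all nodes have long-run rate one.

### 3.2 A hidden branching intensity

We need a version of the Cox representation recalled in Section 1 that applies to a process started empty, and that can be sampled in polynomial time. We use a finite particle system, in the spirit of the equivalence between a Cox process and a death process found by Clifford and Wei (1993).

Fix $0<\rho\le1/4$, $Q\ge1$ and $\nu>0$, and put
$$
\psi(w)=(1+w)\log(1+w)-\rho w,\qquad \beta=\frac Q{1+Q}.
$$
Particles evolve independently. Each dies at rate $\pi_0=\psi(Q)/Q$, and is replaced by $j\ge2$ particles at rate $\pi_j=\beta^{j-1}/(j(j-1))$. Batches of $j\ge1$ immigrants arrive at rate $\nu\beta^j/j$. The initial population has the law of the number of immigrants in one unit of time. Let $X(t)$ be the number of particles at time $t$, divided by $Q$. We call $\nu$ the *mass* of $X$. For fixed $\rho$ and $Q$, a sum of independent processes of this kind is again one, and the masses add.

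**Proposition 1.** *On $[0,T]$, the Cox process with intensity $\rho X$ is within $2\nu\rho T/Q$ in total variation of the one-dimensional Hawkes process with baseline $\nu\rho$ and kernel $\rho e^{-t}$. Moreover,*
$$
\mathbb EX(t)=\nu\,\frac{1-\rho e^{-(1-\rho)t}}{1-\rho},\qquad 0\le{\rm Cov}(X(s),X(t))\le C\nu e^{-|t-s|/2}, \tag{1}
$$
*and, for $0<x\le\nu$,*
$$
\mathbb P\big[|X(t)-\mathbb EX(t)|>C\sqrt{\nu x}\big]\le2e^{-x}. \tag{2}
$$

The proof is given in Section 7.1.

### 3.3 The reduction

The input is a binary $T\times n$ matrix, together with sizes $k,q$ and a strength $\rho$. Each column becomes a node. Put $\gamma=1/\log T$, and let $\varphi_a$ be the density of $\mathcal N(a,1)$.

1. Replace each one by a draw from $\varphi_\gamma$, and each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\gamma)_+$. Call the resulting columns $Y_1,\dots,Y_n$.
2. Draw independent processes $X_1,\dots,X_T$ as in Section 3.2, with $Q=T^3$ and mass $\nu=q(1-\rho)/(k\rho)$. Put $a_i(t)=\rho X_i(t)/q-1/k$.
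3. For each $j\le n$, draw candidate times $(t_{jl})_l$ from a Poisson process of rate $2$ on $[0,T]$, and form the matrix $B_j=(a_i(t_{jl}))_{l,i}$. If $\|B_j\|_{\rm op}>\gamma^2$, stop and return the empty path. Otherwise, with a fresh standard Gaussian vector $\xi_j$, put
$$
W_j=\gamma^{-1}B_jY_j+\big(\gamma^2I-\gamma^{-2}B_jB_j^\top\big)^{1/2}\xi_j .
$$
4. Keep $t_{jl}$ as an event of node $j$ with probability $(1+W_{jl})/2$, clipped to $[0,1]$.

Step 1 is the Gaussianization of Ma and Wu (2015) and Brennan et al. (2018). The completion of the covariance in Step 3 follows the dense Bernoulli rotations of Brennan and Bresler (2020). The new ingredients are the branching paths that form the columns of $B_j$, and the thinning. Step 3 gives each candidate time its own independent unbiased estimate of the hidden intensity. The acceptance probability is affine in this estimate, so the Gaussian noise averages out.

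**Theorem 2.** *Let $q\le n\le T$ and $k,q\le\sqrt T$, and assume that*
$$
\frac1T\le\rho\le\frac{kq}{T\log^7T}. \tag{3}
$$
*The reduction runs in expected time polynomial in $T$. If the input has a biclique planted on $R\times S$, with $|R|=k$ and $|S|=q$, then the total variation distance between its output and the $n$-node Hawkes process with parameter $\theta_{S,\rho}$ on $[0,T]$ tends to zero as $T\to\infty$, uniformly in $n,k,q,\rho,R,S$.*

The proof is given in Section 7.2. When $k$ is close to $\sqrt T$, condition (3) allows interactions $\rho/q$ close to $1/\sqrt T$, which is the size at which a single interaction becomes visible. This is why the lower bound of Section 5 is sharp.

## 4. The procedures

We compare the two rates
$$
\Psi=\frac{d+\min(rp^2,\ dp,\ rd)}{T},\qquad
\Phi=\frac{d+\min(rm,\ \sqrt{rdT})}{T},\qquad p=\min(m,\sqrt T).
$$
Put $L=\log d$ and $\tau=C_1L^2/\sqrt T$, for a large constant $C_1$. Define
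$$
\bar H=\frac1T\int_0^TH\,dt,\qquad \hat C=\frac1T\int_0^T(H-\bar H)(H-\bar H)^\top dt,\qquad \hat\Gamma=\frac1T\int_0^TdN\,(H-\bar H)^\top .
$$

**Polynomial-time procedures.** We take $\hat\mu=N(T)/T-\hat A\bar H$, with one of three classical choices of $\hat A$.

- (a) $\hat A=0$.
- (b) The Dantzig selector (Candès and Tao, 2007): row $j$ of $\hat A$ minimizes $\|a\|_1$ subject to $\|\hat\Gamma_{j\bullet}-a\hat C\|_\infty\le\tau$.
- (c) $\hat A$ is the singular value decomposition of $\hat\Gamma\hat C^{-1}$, truncated at rank $r$.

**Exhaustive search.** We minimize the least-squares functional
$$
R_T(\theta')=\|\lambda_{\theta'}\|_T^2-\frac2T\int_0^T\lambda_{\theta'}^\top dN
$$
over the finite set $\mathcal G=(T^{-1/2}\mathbb Z\cap[-3,3])^d\times\mathcal A_0$, where $\mathcal A_0$ is the net given by Lemma 6 below.

**Theorem 3.** *One of the procedures (a), (b), (c), chosen from $(d,r,m,T)$ only, attains the rate $C\Psi L^6$. The exhaustive search attains the rate $C\Phi L^3$.*

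The proof is given in Section 7.3. No restricted eigenvalue condition is assumed.

## 5. A sharp computational lower bound

**Theorem 4.** *Fix $\epsilon>0$. Under Hypothesis BPC, no polynomial-time estimator attains the rate*
$$
d^{-\epsilon}\min\big(\Psi,\ d^{3/2}/T\big).
$$
*If $\min(p,\sqrt d)\sqrt T\le d$, and in particular if $T\le d$, the same conclusion holds under Hypothesis PC.*

The proof is given in Section 7.4. If $\min(r,p)\le\sqrt d$, then $\Psi\le2d^{3/2}/T$. In that case Theorems 3 and 4 show that $\Psi$ is the optimal polynomial-time rate, up to a factor $d^{o(1)}$. For $T\le d$, this covers every $r$ and $m$ under the ordinary planted clique hypothesis.

To compare with the oracle inequality of Bacry et al. (2020), take $T\ge m^2$. The quantity $\min(rp^2,dp)$ is then the bound on $\|A\|_0$ from Section 2, so $\Psi$ has the form
$$
\frac dT+\frac{\min\big(\|A\|_0,\ d\,{\rm rank}(A)\big)}{T}.
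$$
On $\Theta(r,m)$, the sum of a sparsity term and a rank term can therefore be replaced by the smaller of the two. In the range above, no efficient method goes further by a power of $d$. This applies to every efficient choice of data-driven weights or penalizations, and to every efficient non-convex factorization method.

The data contain much more information than this. When $rm\le d$, we have $\Phi\le2d/T$, which is the order of the error incurred by estimating the baselines alone. For example, take $r=m=\lfloor\sqrt d\rfloor$ and $T=d$. The exhaustive search has error $O(\log^3d)$, while under Hypothesis PC no polynomial-time estimator attains $d^{1/2-\epsilon}$.

The hard networks are unions of disjoint communities of equal size and strength. The proof uses the estimated intensities only through their integrals against the functions $H_i-1$. It thus also applies to procedures that fit a larger dictionary of kernels.

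## 6. Conclusion

Sparsity and low rank reinforce each other in a Hawkes network, but under the planted clique hypotheses no efficient procedure benefits from this by a power of $d$, as long as $\min(r,m,\sqrt T)\le\sqrt d$. When all three quantities exceed $\sqrt d$, our lower bound stops at $d^{3/2}/T$ and does not match $\Psi$. Closing this gap seems to require overlapping communities, which our reduction does not simulate.

## 7. Proofs

We first prove the results of Section 3, then Theorems 3 and 4, and finally the two lemmas used along the way.

### 7.1 Proof of Proposition 1

We have $1+Q(1-\zeta)=(1+Q)(1-\beta\zeta)$ and $(1-y)\log(1-y)=-y+\sum_{j\ge2}y^j/(j(j-1))$. For $\zeta\in[0,1]$ and $w=Q(1-\zeta)$, these give
$$
\sum_{j\ne1}\pi_j(\zeta^j-\zeta)=\frac{\psi(w)}Q,\qquad \sum_{j\ge1}\frac{\beta^j}{j}(1-\zeta^j)=\log(1+w). \tag{4}
$$
Indeed, the two sides of the first identity have the same coefficient of $\zeta^j$ for $j\ne1$, and both vanish at $\zeta=1$. By differentiation at $\zeta=1$, a particle has on average $e^{-(1-\rho)t}$ descendants after time $t$, and immigrants arrive at mean rate $\nu Q$. The formula for $\mathbb EX(t)$ follows.

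*Marked deaths form a Hawkes process.* Since $\psi(Q)\ge(1-\rho)Q\ge\rho$, we may mark each death independently with probability $\rho/\psi(Q)$. Let $f:[0,T]\to[0,1]$ be continuous. Let $1-w(t)/Q$ be the expected product of $1-f$ over the marked deaths, up to time $T$, in the family of one particle alive at time $t$. The backward equation and (4) give
$$
w'=\psi(w)-\rho f,\qquad w(T)=0. \tag{5}
$$
By the second identity in (4), the expected product of $1-f$ over all marked deaths is
$$
\exp\Big(-\nu\log(1+w(0))-\nu\int_0^T\log(1+w(t))\,dt\Big). \tag{6}
$$

For the Hawkes process we use the cluster representation of Hawkes and Oakes (1974). Let $1-u(t)$ be the expected product of $1-f$ over the points, up to time $T$, of a cluster rooted at $t$. Then
$$
1-u=(1-f)e^{-g},\qquad g(t)=\rho\int_t^Te^{-(s-t)}u(s)\,ds,
$$
and the expected product over all events is $\exp(-\nu\rho\int_0^Tu)$. We have $g'=g-\rho u$ and $g(T)=0$. Therefore $\rho\int_0^Tu=g(0)+\int_0^Tg$, and $e^g-1$ solves (5). By uniqueness for (5), the expected product equals (6). The two point processes thus have the same law.

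*Comparison with the Cox process.* Consider an enlarged system in which the death rate is $\pi_0-\rho/Q$. Give each particle independent red and blue Poisson clocks of rate $\rho/Q$.

If every line of descent is cut at its first red ring, we obtain the original system, and the cuts are its marked deaths. If every line is instead cut at its first blue ring, we again obtain the original system, and the surviving red rings form the Cox process with intensity $\rho X$. The two point processes coincide unless some red ring is preceded by another ring on its line of descent.

In the enlarged system, the mean size of a family decays at rate $1-\rho-\rho/Q\ge1/2$. The mean population is therefore at most $2\nu Q$, and the expected number of rings is at most $4\nu\rho T$. Each ring is followed, in the family of the ringing particle, by at most $2\rho/Q$ red rings on average. The two processes differ with probability at most $8\nu\rho^2T/Q\le2\nu\rho T/Q$.

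*Moments.* Let $\dot y_t=-\psi(y_t)$ with $y_0=Q(1-e^{z/Q})$. For $z\le0$, (4) gives
$$
\log\mathbb Ee^{zX(t)}=-\nu\log(1+y_t)-\nu\int_0^t\log(1+y_s)\,ds .
$$
For complex $|z|\le1/5$ we have $|y_0|\le e^{1/5}-1<1/4$. Since $|\psi(y)-(1-\rho)y|\le|y|^2$ for $|y|\le1$, we get $|y_t|\le|y_0|e^{-t/2}$. The right-hand side is thus analytic and bounded by $C\nu$ on this disc, and the identity extends to $|z|<1/5$. Cauchy's estimates give
$$
\log\mathbb Ee^{z(X(t)-\mathbb EX(t))}\le C\nu z^2\qquad\text{for real }|z|\le1/10 .
$$
Taking $z=\pm\sqrt{x/\nu}/10$ proves (2). We also obtain ${\rm Var}\,X(t)\le C\nu$. For $s\le t$, $\mathbb E[X(t)\mid X(s)]$ is affine with slope $e^{-(1-\rho)(t-s)}$, which proves the covariance bound. $\square$

### 7.2 Proof of Theorem 2

Put $\ell=\log T$ and $\sigma^2=\rho/(kq)$, and let $T$ be large. By (3),
$$
T\sigma^2\le\ell^{-7},\qquad \rho\le\ell^{-7},\qquad \ell^7/2\le\nu\le T^2,\qquad \rho^2/k^2\le\sigma^2q^2/T\le\sigma^2 .
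$$

*Running time.* Each process $X_i$ has at most $2\nu Q$ particles on average. Each particle jumps at rate $O(\log Q)$, and batches arrive at rate $\nu\log(1+Q)$. Step 2 therefore takes expected polynomial time. Step 1 is done by rejection sampling from $\varphi_0$, with acceptance probability at least $1/2$. Steps 3 and 4 are linear algebra and coin flips.

*Step 1.* A fair bit is mapped to a law whose distance from $\varphi_0$ is at most $\int(\varphi_\gamma-2\varphi_0)_+\le e^{-c\ell^2}$. At a cost $nTe^{-c\ell^2}=o(1)$, we may assume that the $Y_j$ are independent, with law $\mathcal N(\gamma\mathbf 1_R,I)$ for $j\in S$ and $\mathcal N(0,I)$ for $j\notin S$.

*The reduction does not stop.* By (1), $\mathbb Ea_i(t)=-(\rho/k)e^{-(1-\rho)t}$. Since $\nu\rho^2/q^2\le\sigma^2$, Proposition 1 gives
$$
|\mathbb E\,a_i(s)a_i(t)|\le C\sigma^2e^{-|t-s|/2},\qquad \mathbb P\big[|a_i(t)|>C\sigma\sqrt\ell\big]\le2T^{-8}. \tag{7}
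$$
With probability $1-o(1)$, every node has at most $4T$ candidate times, and at most $\ell$ in each interval $[i-1,i]$. We condition on candidate times with this property.

The columns $x_1,\dots,x_T$ of $B_j$ are then independent. Bounding row sums with (7) gives $\|\mathbb Ex_ix_i^\top\|_{\rm op}\le C\sigma^2\ell$. Let $\tilde x_i=x_i$ if $\|x_i\|_\infty\le C\sigma\sqrt\ell$, and $\tilde x_i=0$ otherwise. By (7), with probability $1-o(1)$ no column of any $B_j$ is changed. Both $\|\tilde x_i\|_2^2$ and $\|\sum_i\mathbb E\tilde x_i\tilde x_i^\top\|_{\rm op}$ are at most $b=CT\sigma^2\ell$.

The matrix Chernoff inequality (Tropp, 2012, Section 5) states the following. If independent positive semidefinite matrices of order $n_0$ have norm at most $b$, and so does the sum of their means, then their sum has norm above $xb$ with probability at most $n_0(e/x)^x$, for $x\ge e$. We take $x=\ell$ and a union bound over $j$. With probability $1-o(1)$,
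$$
\max_j\|B_j\|_{\rm op}^2\le CT\sigma^2\ell^2\le C\ell^{-5}\le\gamma^4 .
$$

*The law of the output.* The process $X=\sum_{i\in R}X_i$ has mass $k\nu=q(1-\rho)/\rho$. Put
$$
U(t)=1+\sum_{i\in R}a_i(t)=\frac\rho qX(t).
$$
By Proposition 1, for each $t$ we have $|U(t)-1|\le\rho+C\sqrt{\rho\ell/q}\le1/2$, except with probability $2T^{-8}$. With probability $1-o(1)$, this bound holds at all candidate times.

Condition on paths and candidate times for which all these events occur. The variables $W_{jl}$ are then independent and Gaussian, with variance $\gamma^2$. Their mean is $U(t_{jl})-1$ for $j\in S$, and $0$ otherwise. Clipping changes the mean of $(1+W_{jl})/2$ by at most $e^{-c\ell^2}$, and there are at most $4T^2$ candidates.

Up to $o(1)$ in total variation, candidates are thus kept independently, with probability $\min(U(t_{jl}),2)/2$ for $j\in S$ and $1/2$ for $j\notin S$. Given $U$, this produces independent Poisson processes with intensities $\min(U,2)$ and $1$ respectively. Since $\mathbb EU(t)^2\le C$, the Cauchy–Schwarz inequality shows that replacing $\min(U,2)$ by $U$ costs at most
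$$
q\int_0^T\mathbb E(U(t)-2)_+\,dt\le CqT^{-3}=o(1).
$$

The events on $S$ now form a Cox process with intensity $\rho X$, with independent uniform labels in $S$. Under $\theta_{S,\rho}$, all nodes of $S$ have the same intensity. Their events therefore form a Hawkes process with baseline $q(1-\rho)$ and kernel $\rho e^{-t}$, again with independent uniform labels. By Proposition 1, the two laws are within $2qT/Q=o(1)$. $\square$

### 7.3 Proof of Theorem 3

Let $G=I-A$ and $\Lambda=G^{-1}\mu\in[1/2,2]^d$. Put $\tilde H=H-\Lambda$, so that $\lambda_\theta=\Lambda+A\tilde H$. With $dM=dN-\lambda_\theta\,dt$, define
$$
Z=\int_0^TdM\,\tilde H^\top,\qquad \hat\Sigma=\frac1T\int_0^T\tilde H\tilde H^\top dt,\qquad \Sigma=\int_0^\infty e^{-sG}{\rm diag}(\Lambda)e^{-sG^\top}ds .
$$
The singular values of $e^{-sG}$ lie in $[e^{-3s/2},e^{-s/2}]$, so $I/6\preceq\Sigma\preceq2I$. We need two lemmas, which are proved in Sections 7.5 and 7.6.

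**Lemma 5.** *With probability $1-o(1)$, uniformly over $\Theta(d,d)$:*

1. *$\sup_{t\le T}\|H(t)\|_\infty\le CL$;*
2. *$\|M(T)/T\|_\infty+\|\bar H-\Lambda\|_\infty\le CL/\sqrt T$;*
3. *$\|Z/T\|_{\max}+\|\hat\Sigma-\Sigma\|_{\max}\le CL^2/\sqrt T$;*
4. *if $T\ge dL^5$, then $\|Z/T\|_{\rm op}+\|\hat\Sigma-\Sigma\|_{\rm op}\le CL^2\sqrt{d/T}$.*

*Moreover, every deterministic matrix $\Delta$ satisfies*
$$
\mathbb E\|\Delta\tilde H\|_T^2\le2\|\Delta\|_F^2+4\|\Delta\|_{\rm op}^2\,d/T. \tag{8}
$$

**Lemma 6.** *The set $\mathcal A$ of matrices allowed in $\Theta(r,m)$ has a subset $\mathcal A_0$ with $\log|\mathcal A_0|\le CLT\Phi$, such that every $A\in\mathcal A$ satisfies $\min_{A'\in\mathcal A_0}\|A-A'\|_F^2\le CL^2\Phi$.*

*Polynomial-time procedures.* We work on the event of Lemma 5. We have
$$
\hat\Gamma-A\hat C=\frac{Z-M(T)(\bar H-\Lambda)^\top}{T},\qquad \hat C=\hat\Sigma-(\bar H-\Lambda)(\bar H-\Lambda)^\top .
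$$
For $C_1$ large, the entries of $\hat\Gamma-A\hat C$ and of $\hat C-\Sigma$ are therefore at most $\tau$ in absolute value. If $T\ge dL^5$, their operator norms are at most $\tau\sqrt d$. With $\Delta=\hat A-A$,
$$
\|\lambda_{\hat\theta}-\lambda_\theta\|_T^2=\|M(T)/T\|_2^2+{\rm tr}(\Delta\hat C\Delta^\top).
$$
The first term is at most $CL^2d/T$. We bound the second for each procedure.

(a) It is at most $\|A\tilde H\|_T^2$. By (8) and Markov's inequality, this is at most $CL(r+d/T)$ with probability $1-o(1)$.

(b) Each true row is feasible. Hence each row $u$ of $\Delta$ satisfies
$$
\|u\|_1\le1,\qquad \|u\|_1^2\le4m\|u\|_2^2,\qquad u\hat Cu^\top\le2\tau\|u\|_1,
$$
and $u=0$ if the true row is zero. Then $\|u\|_2^2/6\le u\hat Cu^\top+\tau\|u\|_1^2\le3\tau\|u\|_1$, which gives $\|u\|_1\le72m\tau$. Thus $u\hat Cu^\top\le C\min(\tau,m\tau^2)\le CL^4p/T$. Summing over the nonzero rows of $A$ gives $CL^4\min(d,rm)\,p/T$.

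(c) If $T\ge dL^5$, then $I/7\preceq\hat C\preceq3I$ for large $d$. Hence $\|\hat\Gamma\hat C^{-1}-A\|_{\rm op}\le7\tau\sqrt d$ and $\|\Delta\|_{\rm op}\le14\tau\sqrt d$. Since $\Delta$ has rank at most $2r$, the term is at most $CL^4rd/T$.

If the minimum in $\Psi$ equals $dp$ or $rm^2$, we use (b). If it equals $rT$, we use (a). If it equals $rd$, we use (c) when $T\ge dL^5$ and (a) otherwise. In all cases the loss is at most $C\Psi L^6$.

*Exhaustive search.* For $\theta'\in\mathcal G$ and $u=\lambda_{\theta'}-\lambda_\theta$, we have
$$
R_T(\theta')-R_T(\theta)=\|u\|_T^2-\frac2T\int_0^Tu^\top dM .
$$
Stop the process when the first bound of Lemma 5 fails. Until then, all coordinates of $u$ and $\lambda_\theta$ are at most $CL$ in absolute value. For $z=c/L$, the inequality $e^y-1-y\le y^2$ on $[-1,1]$ shows that $\exp(\pm z\int u^\top dM-z^2\sum_j\int u_j^2\lambda_{\theta,j}\,dt)$ is a supermartingale. By a union bound, with probability $1-o(1)$,
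$$
\Big|\frac2T\int_0^Tu^\top dM\Big|\le\frac12\|u\|_T^2+\frac{CL(\log|\mathcal G|+L)}{T}\qquad\text{for all }\theta'\in\mathcal G .
$$
Since $\log|\mathcal G|\le CLT\Phi$, the minimizer satisfies
$$
\|\lambda_{\hat\theta}-\lambda_\theta\|_T^2\le3\min_{\theta'\in\mathcal G}\|\lambda_{\theta'}-\lambda_\theta\|_T^2+CL^2\Phi .
$$
Take $A'$ from Lemma 6, and let $\mu'$ be the grid point nearest to $(I-A')\Lambda$. Then $\lambda_{\theta'}-\lambda_\theta=\mu'-(I-A')\Lambda+(A'-A)\tilde H$. By (8), its squared norm has mean at most $CL^2\Phi$. Markov's inequality concludes the proof. $\square$

### 7.4 Proof of Theorem 4

*The term $d/T$.* Take $A=0$, and draw the $\mu_j$ independently and uniformly from $\{1/2,\ 1/2+1/(4\sqrt T)\}$. By Pinsker's inequality, the two possible laws of $N_j$ are within $1/4$ in total variation. Any rule therefore misidentifies each $\mu_j$ with probability at least $3/8$. With probability at least $1/6$, it misidentifies at least a quarter of them.

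Apply this to the rule that rounds the time average of $\lambda_{\hat\theta,j}$ to the nearer value. By Jensen's inequality, each mistake contributes at least $1/(64T)$ to the loss. Every attainable rate thus satisfies $\varepsilon_d\ge d/(256T)$ for large $d$.

*Choice of parameters.* Put $q_0=\min(p,\sqrt d)$ and $D=\min(rq_0^2,dq_0)$. Then $\min(\Psi,d^{3/2}/T)\le(d+D)/T$. Suppose that a polynomial-time estimator attains $\varepsilon_d=d^{-\epsilon}(d+D)/T$. By the previous step, $D\ge d^{1+\epsilon/2}$ for large $d$. With $\omega=d^{\epsilon/20}$, it follows that
$$
q_0\ge\omega^{10},\qquad \varepsilon_d\le2D/(T\omega^{20}).
$$
Define
$$
\bar k=\Big\lfloor\frac{\sqrt T}\omega\Big\rfloor,\qquad \bar q=\Big\lfloor\frac{q_0}{\omega^2}\Big\rfloor,\qquad \rho=\frac{\bar k\bar q}{T\omega},\qquad r_0=\min\Big(r,\Big\lfloor\frac d{q_0}\Big\rfloor\Big).
$$
We have $\rho^2\sim q_0^2/(T\omega^8)$ and $r_0q_0^2\ge D/2$, so
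$$
\varepsilon_d=o(r_0\rho^2). \tag{9}
$$

Under Hypothesis BPC, we start from a $T\times n$ matrix with $n=\lfloor q_0^2/\omega^2\rfloor$, in which a $\bar k\times\bar q$ biclique may be planted.

Under Hypothesis PC, where $q_0\sqrt T\le d$, we start from a graph on $2T$ vertices, in which a clique of size $2\bar k$ may be planted. As in Berthet and Rigollet (2013), we keep the adjacency matrix between the first $T$ vertices and the next $n$. We take $n=\lfloor\bar qT/\bar k\rfloor\sim q_0\sqrt T/\omega$. A clique induces a biclique whose sides are hypergeometric, with means $\bar k$ and $(1+o(1))\bar q$.

Since $T\le d^{C_0}$, both instances lie in the range of the corresponding hypothesis. In both cases, $\omega\le 2\bar q\le n\le2\min(d,T)/\omega$ for large $d$. If a biclique $R\times S$ is present, then with probability $1-o(1)$ its sides are within a factor two of $(\bar k,\bar q)$. Every pair $(k,q)$ in that range satisfies the assumptions of Theorem 2, as well as $q\le m$ and $n+r_0q\le d$.

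*The test.* For each such pair $(k,q)$, do the following.

1. Run the reduction, which gives $n$ nodes.
2. Simulate $r_0-1$ further independent communities of size $q$ and strength $\rho$. Add Poisson processes of rate one until there are $d$ nodes.
3. Permute the nodes uniformly at random, apply the estimator, and undo the permutation. Call the estimated intensities $\hat\lambda_j$.
4. For each $j\le n$, compute the vector $y^j\in\mathbb R^n$ given by
$$
y^j_i=\frac{2q}{\rho T}\int_0^T(H_i-1)(\hat\lambda_j-1)\,dt,
$$
and let $\hat S_j$ index its $q$ largest coordinates.

Declare a planted structure if, for some $(k,q,j)$, at least $k$ rows of the input each have at least $3q/4$ ones in the columns $\hat S_j$. The expected running time is polynomial. Stopping the test at a larger polynomial bound changes its error probabilities by $o(1)$.

*Without a biclique.* A declaration requires a $k\times q$ submatrix of density at least $3/4$. By Hoeffding's inequality, this has probability at most $\sum_{k,q}T^kn^qe^{-kq/8}$. The sum tends to zero because $k,q\ge\omega$.

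*With a biclique.* Consider the run with $(k,q)=(|R|,|S|)$. By Theorem 2, we may assume that the data come from a Hawkes process with $r_0$ disjoint communities, one of which is $S$. Its parameter $\theta$ belongs to $\Theta(r,m)$, so the total loss is at most $\varepsilon_d$ with probability $1-o(1)$.

After the permutation, the communities form a uniform ordered family of disjoint sets of size $q$. The law of the data depends only on the unordered family. Given that family, the data and the output of the estimator, the image of $S$ is therefore uniform among the $r_0$ communities. By (9) and Markov's inequality, with probability $1-o(1)$ the nodes of $S$ carry a loss $o(\rho^2)$. Hence some $j\in S$ satisfies
$$
\|\hat\lambda_j-\lambda_{\theta,j}\|_T^2=o(\rho^2/q). \tag{10}
$$

The first $n$ nodes form a Hawkes process of their own, with $\Lambda=\mathbf 1$ and $\Sigma=\frac12(I-\frac\rho q\mathbf 1_S\mathbf 1_S^\top)^{-1}$. Lemma 5 applies with $n$ in place of $d$, because $T$ is polynomial in $n$ and $T\ge n\omega/2$. As $\rho\to0$, it gives $\|2\hat\Sigma-I\|_{\rm op}=o(1)$ with probability $1-o(1)$.

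For $j\in S$ we have $\lambda_{\theta,j}-1=\frac\rho q\mathbf 1_S^\top\tilde H$. For the node in (10), the Cauchy–Schwarz inequality then gives
$$
\|y^j-\mathbf 1_S\|_2\le\|(2\hat\Sigma-I)\mathbf 1_S\|_2+\frac{2q}\rho\,\|\hat\Sigma\|_{\rm op}^{1/2}\,\|\hat\lambda_j-\lambda_{\theta,j}\|_T=o(\sqrt q).
$$
Pair the elements of $\hat S_j\setminus S$ with those of $S\setminus\hat S_j$. Each pair contributes at least $1/2$ to $\|y^j-\mathbf 1_S\|_2^2$, so $|\hat S_j\setminus S|=o(q)$. Every row in $R$ has at least $3q/4$ ones in the columns $\hat S_j$, and the test declares a planted structure.

Both error probabilities tend to zero, which contradicts the hypothesis. $\square$

### 7.5 Proof of Lemma 5

The matrix $e^{-tG}$ is nonnegative, and its row sums and operator norm are at most $e^{-t/2}$. We have
$$
d\tilde H=-G\tilde H\,dt+dM,\qquad \tilde H(t)=-e^{-tG}\Lambda+\int_0^te^{-(t-s)G}dM(s). \tag{11}
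$$
Thus $\|\mathbb E\tilde H(t)\|_2^2\le4de^{-t}$ and $\mathbb E\lambda_{\theta,j}(t)\le\Lambda_j\le2$. The latter gives ${\rm Cov}\,\tilde H(t)\preceq2I$, and (8) follows.

*Item 1.* Let $\dot v=-v+A^\top(e^v-\mathbf 1)$, where the exponential acts on each coordinate and $v(0)$ is the $j$-th basis vector. Then $v\ge0$. Since $e^y-1\le(e-1)y$ on $[0,1]$, we have $\|v(s)\|_1\le e^{-(3-e)s/2}$. By Itô's formula,
$$
\exp\Big(v(t-s)^\top H(s+)-\int_0^s\mu^\top(e^{v(t-u)}-\mathbf 1)\,du\Big),\qquad 0\le s\le t,
$$
is a positive local martingale. Hence $\mathbb Ee^{H_j(t)}\le C$. We take a union bound over $j$ and over integers $t\le T$, and use $H_j(s)\le eH_j(t)$ for $s\in[t-1,t]$.

From now on we stop the process when Item 1 fails, so that $|\tilde H_j|$ and $\lambda_{\theta,j}$ are at most $CL$. We use the matrix Freedman inequality (Bacry et al., 2018; Bacry et al., 2020, Theorem 1). Let $F_j(t)$ be predictable $d_1\times d_2$ matrices with norm at most $b$. Let $V$ be the larger of the operator norms of $\sum_j\int_0^TF_jF_j^\top\lambda_{\theta,j}\,dt$ and $\sum_j\int_0^TF_j^\top F_j\lambda_{\theta,j}\,dt$. Then
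$$
\mathbb P\Big[\Big\|\sum_j\int_0^TF_j\,dM_j\Big\|_{\rm op}\ge\sqrt{2vx}+\frac{bx}3,\ V\le v\Big]\le(d_1+d_2)e^{-x}. \tag{12}
$$

*Items 2 and 3.* The scalar case of (12), with $x=CL$, gives $\|M(T)\|_\infty\le CL\sqrt T$ and $\|Z\|_{\max}\le CL^2\sqrt T$. Integrating (11) gives $TG(\bar H-\Lambda)=M(T)-H(T)$, and the row sums of $G^{-1}$ are at most $2$. This proves Item 2. It also shows that $N(T)/T-\Lambda=M(T)/T+A(\bar H-\Lambda)$ has entries $O(L/\sqrt T)$.

Itô's formula for $\tilde H\tilde H^\top$ gives $G(\hat\Sigma-\Sigma)+(\hat\Sigma-\Sigma)G^\top=E$, where
$$
E={\rm diag}\Big(\frac{N(T)}T-\Lambda\Big)+\frac{Z+Z^\top-\tilde H(T)\tilde H(T)^\top+\Lambda\Lambda^\top}{T}.
$$
Therefore $\hat\Sigma-\Sigma=\int_0^\infty e^{-sG}Ee^{-sG^\top}ds$. It follows that $\|\hat\Sigma-\Sigma\|\le\|E\|$ for both $\|\cdot\|_{\max}$ and $\|\cdot\|_{\rm op}$. This proves Item 3.

*Item 4.* Apply (12) to the matrices $F_j$ whose only nonzero row is the $j$-th, equal to $\tilde H^\top$. Then $b\le CL\sqrt d$ and $V\le CL^3dT(1+\|\hat\Sigma\|_{\rm op})$. Since $\|\hat\Sigma\|_{\rm op}\le CL^2d$, a union bound over $O(L)$ dyadic values of $v$ gives, with probability $1-o(1)$,
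$$
\|Z/T\|_{\rm op}\le CL^2\sqrt{d(1+\|\hat\Sigma\|_{\rm op})/T}.
$$
When $T\ge dL^5$, the same bound holds for $\|E\|_{\rm op}$, with a larger constant. Thus $\|\hat\Sigma\|_{\rm op}\le2+o(1)(1+\|\hat\Sigma\|_{\rm op})^{1/2}$. This forces $\|\hat\Sigma\|_{\rm op}\le3$, and Item 4 follows. $\square$

### 7.6 Proof of Lemma 6

We give two partitions of $\mathcal A$, one for each term of the minimum in $\Phi$. The set $\mathcal A_0$ contains one matrix from each class of the relevant partition.

*The term $rm$.* A matrix is determined by a row basis and a column basis, a fact used by Golovnev et al. (2018) to count sparse low-rank matrices over finite fields. We need a stable version. For $A\ne0$, choose index sets $I,J$ of size ${\rm rank}(A)$ that maximize $|\det A_{IJ}|$. By Cramer's rule,
$$
A=EA_{I\bullet}=A_{\bullet J}F,\qquad \|E\|_{\max}\le1,\quad\|F\|_{\max}\le1 .
$$
Classify matrices by $I$, $J$, and the entries of $A_{I\bullet}$ and $A_{\bullet J}$ rounded down to multiples of $\eta=1/(d^3T)$. The zero matrix forms its own class. At most $2rm$ of these entries are nonzero, so there are at most $\exp(CrmL)$ classes.

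Let $A,A'$ be in the same class, let $E'$ correspond to $A'$, and put $\Delta=A-A'$. The identities $A_{IJ}F=A_{I\bullet}$ and $E'A'_{IJ}=A'_{\bullet J}$ give
$$
\Delta=\Delta_{\bullet J}F-E'\Delta_{IJ}F+E'\Delta_{I\bullet}.
$$
Hence $\|\Delta\|_F\le3r^2d\eta\le3/T$, which suffices.

*The term $\sqrt{rdT}$.* We use random sparsification, as in Achlioptas and McSherry (2007). Put $\kappa=\max(1,\sqrt{rT/d})$. Round the entries of $\kappa A$ independently and without bias to adjacent integers, and call the result $K$. The rounding errors are bounded by one, and their variances sum to at most $\kappa/2$ along each row and column.

By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), $\|K-\kappa A\|_{\rm op}$ exceeds $t$ with probability at most $2d\exp(-t^2/(\kappa+2t/3))$. This is less than $1/2$ for $t=CL\sqrt\kappa$. By Markov's inequality, the entries of $K$ sum to at most $\kappa d$ with probability at least $1/2$.

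Assign to each $A$ one matrix $K$ with both properties, and classify by $K$. There are at most $(d^2+1)^{\kappa d}$ classes, and $\kappa d\le d+\sqrt{rdT}$. Two matrices in the same class differ by a matrix of rank at most $2r$ and operator norm at most $CL/\sqrt\kappa$. Their squared Frobenius distance is therefore at most $CL^2r/\kappa\le CL^2\sqrt{rdT}/T$. $\square$
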